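# Bounded Runs of Randomized Successive Piecewise Linearization Converge Linearly to Local Minimizers for Almost Every Tilt

Claude

*Autonomous unpublished manuscript*

**Abstract.** Griewank and Walther proved local linear convergence of successive piecewise linear optimization with a proximal term (SPLOP) under the Linear Independence Kink Qualification (LIKQ), strict complementarity and second order sufficiency. We show that none of these hypotheses, and no good starting point, is needed once the objective $\varphi$ is replaced by a generic tilt $\varphi(x)-v^\top x$, which leaves every kink in place. For almost every $v$, each bounded SPLOP sequence converges R-linearly, provided the proximal term dominates the model error. Suppose in addition that the proximal term is defined by independent random matrices, with a common density whose support is a sufficiently wide matrix interval. Then, for every starting point and almost every $v$, the limit of a bounded run is almost surely a local minimizer of the tilted objective with quadratic growth. Both results hold for every lower semicontinuous function that is bounded below, and for every lower semicontinuous model of it with a uniform second order error. No weak convexity, semialgebraicity or active manifold is assumed. For abs-normal objectives on a compact polyhedron, two convex quadratic programs per iteration suffice. An example shows that the random matrices cannot be replaced by scalars, even under LIKQ.

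## 1. Introduction and Motivation

A local optimization method should converge, it should do so at a linear rate or better, and its limit should be a local minimizer. For nonsmooth objectives, such guarantees usually rest on assumptions about the geometry of the kinks near the unknown limit. We obtain all three from the accuracy of the local model and two random perturbations, neither of which moves a kink.

**Successive piecewise linear optimization.** Let $\varphi$ be evaluated by a program consisting of smooth operations and absolute values. Linearizing the smooth operations at $x$ gives a piecewise linear model $m(x;y)=\varphi(x)+\Delta\varphi(x;y-x)$. Griewank [9] showed that on a compact convex set there is a $\gamma\ge0$ with

$$\varphi(y)-\tfrac\gamma2\|y-x\|^2\;\le\; m(x;y)\;\le\;\varphi(y)+\tfrac\gamma2\|y-x\|^2. \tag{1}$$

SPLOP takes as its next iterate a minimizer of $m(x_k;y)+\frac q2\|y-x_k\|^2$, where $q>\gamma$. Its cluster points are first order minimal. In [10], Griewank and Walther proved local quadratic convergence to sharp minimizers. They also proved local linear convergence to minimizers that satisfy LIKQ, strict complementarity and a second order sufficiency condition. Here LIKQ means that the active kinks have linearly independent gradients. Their experiments showed linear convergence also where LIKQ fails.

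**Tilting instead of qualifying.** LIKQ is generic if the kinks themselves may be perturbed [1]. As pointed out in [10], such perturbations can destroy the structure of a problem. We allow only the *tilt*

$$\varphi^v(x)=\varphi(x)-v^\top x,$$

where $v$ may be arbitrarily small. It changes no switching variable, so every point violating LIKQ continues to do so. We also admit a matrix in the proximal term:

$$x_{k+1}\in\operatorname*{argmin}_y\Big\{m(x_k;y)-v^\top y+\tfrac12(y-x_k)^\top Q_k(y-x_k)\Big\}, \tag{2}$$

where $Q_k$ belongs to $\mathcal Q=\{Q=Q^\top: qI\preceq Q\preceq\bar qI\}$. The choice $Q_k=qI$ is the method of [10] applied to $\varphi^v$.

**Theorem 1.1.** *Let $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and bounded below, with domain in a closed set $X$. Let $m$ be lower semicontinuous on $X\times\mathbb R^n$ and satisfy (1) there. Fix $\gamma<q<\bar q$.*

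*(a) For almost every $v$, every sequence (2) with $x_0\in\operatorname{dom}\varphi$ either tends to infinity or converges R-linearly to a critical point of $\varphi^v$ (Definition 2.4).*

*(b) Suppose that*

$$(\bar q-q)^2\ge1000\,\gamma\bar q. \tag{3}$$

*Let the $Q_k$ be drawn independently from an absolutely continuous distribution with support $\mathcal Q$, and let ties in (2) be broken by a Borel rule. Then for every $x_0\in\operatorname{dom}\varphi$ and almost every $v$, with probability one, the sequence either tends to infinity or converges R-linearly to a local minimizer of $\varphi^v$ with quadratic growth.*

Condition (3) can be met for any $q>\gamma$ by increasing $\bar q$. The distribution may still put nearly all of its mass close to $qI$. No noise is added to the iterates, and $\varphi^v(x_k)$ decreases monotonically on every run.

**Earlier work.** Models satisfying (1) were studied abstractly by Drusvyatskiy, Ioffe and Lewis [6], who relate step lengths to stationarity and to error bounds. For $C^2$ objectives, standard first order methods avoid strict saddles from almost every starting point [13]. Davis and Drusvyatskiy [3] obtained results of this kind for damped proximal methods on weakly convex functions, at saddles that lie on an active manifold. For subgradient methods with added noise, see [2, 4]. In these nonsmooth results, the active manifold comes from the generic theory of semialgebraic or definable functions [5]. Without such structure it may be missing for a set of tilts of positive measure, even with one absolute value and $C^\infty$ data (Example 5.1).

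Our substitute is Alexandrov's theorem. Rockafellar [15] showed that convex functions have generalized quadratic expansions almost everywhere along their subdifferential graphs; see [12] for nonconvex developments. Drusvyatskiy and Lewis [7] proved generic nondegeneracy under tilts for arbitrary convex functions. Proposition 3.3 combines these ideas with the classical device of touching a graph by paraboloids and applying the area formula.

The resulting expansions hold only at single points. Moreover, the iteration (2) may be discontinuous and may collapse open sets to points. The stable manifold theorem used in [3, 13] is therefore unavailable, and Lemmas 4.1 and 4.2 take its place. To our knowledge, Theorem 1.1 is new in this generality even for the proximal point and proximal gradient methods.

**Paper organization.** Section 2 introduces the models and a version of SPLOP with convex subproblems. Section 3 proves linear convergence for almost every tilt, and Section 4 excludes saddles. Section 5 contains examples showing that both perturbations are needed. Section 6 gives a summary and outlook.

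## 2. Objectives and Their Models

Throughout, $X\subset\mathbb R^n$ is closed, $\|\cdot\|$ is the Euclidean or spectral norm, and lsc means lower semicontinuous. For any function $g$ we write $g^v(x)=g(x)-v^\top x$.

**Definition 2.1** (Model). *Let $g$ be proper, lsc, bounded below, and equal to $+\infty$ outside $X$. A $\gamma$-model of $g$ is an lsc function $m:X\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$ that satisfies (1) with $g$ in place of $\varphi$.*

The choice $m(x;y)=g(y)$ has $\gamma=0$ and leads to the proximal point method. Linearizing a summand with Lipschitz gradient leads to the proximal gradient method.

Our standing assumption is that

$$\varphi=\min_{j\in J}\varphi_j,\qquad J\text{ finite},$$

where each $\varphi_j$ is as in Definition 2.1 and has a $\gamma$-model $m_j$. Theorem 1.1 is the case $|J|=1$. Larger index sets serve to make the subproblems convex.

**Abs-normal objectives.** Let $X$ be a nonempty compact convex polyhedron. On $X$ let

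$$z=F(x,|z|),\qquad \varphi(x)=f(x,|z|), \tag{4}$$

and set $\varphi=+\infty$ elsewhere. We assume that $F:\mathbb R^{n+s}\to\mathbb R^s$ and $f:\mathbb R^{n+s}\to\mathbb R$ have locally Lipschitz derivatives. Each $F_i$ depends only on $x$ and $|z_1|,\dots,|z_{i-1}|$, so that (4) determines $z=z(x)$.

Let $(Z,L)$ and $(a^\top,b^\top)$ be the derivatives of $F$ and $f$ at $(x,|z(x)|)$. For $y\in X$ the piecewise linear model is

$$\tilde z=z(x)+Z(y-x)+L(|\tilde z|-|z(x)|),\qquad m(x;y)=\varphi(x)+a^\top(y-x)+b^\top(|\tilde z|-|z(x)|).$$

Taylor expansion and forward substitution give $z(y)-\tilde z=O(\|y-x\|^2)$ uniformly. Hence $m$, extended by $+\infty$ for $y\notin X$, is a $\gamma$-model for some $\gamma$.

This model is generally nonconvex, but there is a convex alternative. For $\sigma\in\{-1,1\}^s$ and $\Sigma=\operatorname{diag}(\sigma)$, let $z^\sigma(x)$ solve $z=F(x,\Sigma z)$. Define

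$$\varphi_\sigma(x)=f(x,\Sigma z^\sigma(x))+M\sum_{i=1}^s\max(0,-\sigma_iz^\sigma_i(x))\quad\text{for }x\in X,$$

and $\varphi_\sigma=+\infty$ elsewhere.

**Lemma 2.2** (Convex branch models). *For $M$ large enough, $\varphi=\min_\sigma\varphi_\sigma$, and $\varphi(x)=\varphi_\sigma(x)$ whenever $\Sigma z(x)\ge0$. For some $\gamma$, each $\varphi_\sigma$ has a $\gamma$-model that is convex and piecewise linear in $y$.*

*Proof.* Take a box containing all $|z(x)|$ and $\Sigma z^\sigma(x)$ with $x\in X$. On this box let $\ell$ be a Lipschitz constant of $f$ and all $F_i$ in their second argument, for the $1$-norm and uniformly in $x\in X$. Put

$$n_i=\max(0,-\sigma_iz_i^\sigma),\qquad p_i=\sum_{l\le i}\big||z_l|-\sigma_lz^\sigma_l\big|.$$

We have $|z_i-z_i^\sigma|\le\ell p_{i-1}$ and $|z^\sigma_i|-\sigma_iz_i^\sigma=2n_i$. Hence $p_i\le(1+\ell)p_{i-1}+2n_i$, and

$$|\varphi(x)-f(x,\Sigma z^\sigma)|\le\ell p_s\le2\ell(1+\ell)^{s-1}\sum_i n_i.$$

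Thus $\varphi_\sigma\ge\varphi$ for $M\ge2\ell(1+\ell)^{s-1}$. If $\Sigma z(x)\ge0$, then $z^\sigma(x)=z(x)$ and equality holds.

The functions $z_i^\sigma$ and $f(\cdot,\Sigma z^\sigma(\cdot))$ have Lipschitz gradients on $X$. Replacing them in $\varphi_\sigma$ by their tangents at $x$ gives the model. ∎

**The iteration.** Fix $\gamma<q<\bar q$ and put $\rho=\bar q+\gamma$.

**Definition 2.3** (SPLOP sequence). *A SPLOP sequence for the tilt $v$ starts at $x_0\in\operatorname{dom}\varphi$ and satisfies (2) with $Q_k\in\mathcal Q$ and with $m$ replaced by $\min_{j\in J_k}m_j$. Each set $J_k\subset J$ must contain an index $j_k$ with $\varphi_{j_k}(x_k)=\varphi(x_k)$, and every $j\in J$ must belong to infinitely many $J_k$.*

The subproblems are lsc and coercive, so they have solutions. With the models of Lemma 2.2, one may let $J_k$ consist of a signature valid at $x_k$ and one signature from a cyclic list of all signatures. An iteration then costs two convex quadratic programs. Examining only a few branches per iteration is an idea from [14]; see also [11].

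Write $\Delta x_k=x_{k+1}-x_k$. By (1) and (2), for all $y$ and all $j\in J_k$,

$$\varphi^v(x_{k+1})+\tfrac12\Delta x_k^\top(Q_k-\gamma I)\Delta x_k\;\le\;\varphi_j^v(y)+\tfrac12(y-x_k)^\top(Q_k+\gamma I)(y-x_k). \tag{5}$$

This is the comparison that [10] uses for sharp minimizers. Taking $y=x_k$ and $j=j_k$ gives

$$\varphi^v(x_{k+1})+\tfrac{q-\gamma}2\|\Delta x_k\|^2\le\varphi^v(x_k). \tag{6}$$

**Definition 2.4** (Critical point). *A point $x$ is critical for $g^v$ if $g(x)$ is finite and*

$$g^v(y)\ge g^v(x)-\tfrac\rho2\|y-x\|^2\quad\text{for all }y.$$

For an objective (4), a critical point in the interior of $X$ is first order minimal in the sense of [10].

## 3. Linear Convergence for Almost Every Tilt

**Parametrizing critical points.** Let $g$ be proper and lsc, with $g+\frac\rho2\|\cdot\|^2$ bounded below. Define

$$\psi(w)=\max_y\{w^\top y-g(y)-\rho\|y\|^2\},\qquad W=\{v+2\rho x: x\text{ is critical for }g^v\}.$$

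The maximum is attained, $\psi$ is finite and convex, and every maximizer belongs to $\partial\psi(w)$.

**Lemma 3.1.** *If $x$ is critical for $g^v$ and $w=v+2\rho x$, then $x$ is the maximizer defining $\psi(w)$, and*

$$0\le\psi(w+u)-\psi(w)-u^\top x\le\|u\|^2/(2\rho)\quad\text{for all }u. \tag{7}$$

*In particular $x=\nabla\psi(w)$ and $v=V(w)$, where $V(w)=w-2\rho\nabla\psi(w)$. The maps $\nabla\psi$ and $V$ are Lipschitz on $W$. The set of critical pairs $(x,v)$ and the set $W$ are closed.*

*Proof.* Put $G=g+\rho\|\cdot\|^2$. Criticality gives

$$G(y)-G(x)-w^\top(y-x)=g^v(y)-g^v(x)+\rho\|y-x\|^2\ge\tfrac\rho2\|y-x\|^2.$$

This proves the first assertion and (7). Adding the inequalities for two critical pairs yields $(w-w')^\top(x-x')\ge\rho\|x-x'\|^2$. Hence $\|x-x'\|\le\|w-w'\|/\rho$.

Limits of critical pairs are critical pairs because $g$ is lsc and proper. Together with the Lipschitz bound, this shows that $W$ is closed. ∎

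We use two classical facts. The first is the theorem of Alexandrov and Mignot [16, Theorem 13.51]. At almost every $w$, the finite convex function $\psi$ is differentiable and there is a symmetric matrix $A=A(w)\succeq0$ with

$$\begin{aligned}\psi(w+u)&=\psi(w)+\nabla\psi(w)^\top u+\tfrac12u^\top Au+o(\|u\|^2),\\ \sup_{y\in\partial\psi(w+u)}\|y-\nabla\psi(w)-Au\|&=o(\|u\|).\end{aligned} \tag{8}$$

The second is the area formula for Lipschitz maps [8, Chapter 3], which gives

$$\operatorname{vol}V(E)\le\int_E|\det(I-2\rho A(w))|\,dw\quad\text{for measurable }E\subset W. \tag{9}$$

To apply it, extend $V$ to a Lipschitz map on $\mathbb R^n$. By (8), the derivative of the extension equals $I-2\rho A$ at almost every density point of $W$.

**Nondegeneracy.** The following pointwise property will replace the hypotheses of [10].

**Definition 3.2.** *A critical point $x$ of $\varphi^v$ is nondegenerate if there are a subspace $T$ and a nonsingular symmetric map $H:T\to T$ with the following properties. Put $h(\eta)=\frac12\eta^\top H\eta$ for $\eta\in T$, and $h(\eta)=+\infty$ otherwise. For every positive sequence $r_k\to0$:*

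*(L) If $\eta_k\to\eta$, then $\liminf_k\,[\varphi^v(x+r_k\eta_k)-\varphi^v(x)]/r_k^2\ge h(\eta)$.*

*(U) If $\eta\in T$ and $\varphi_j(x)=\varphi(x)$, then there are $\eta_k\to\eta$ with $[\varphi_j^v(x+r_k\eta_k)-\varphi^v(x)]/r_k^2\to h(\eta)$.*

If $H\succ0$, which includes the case $T=\{0\}$, then (L) and compactness of the unit sphere give quadratic growth:

$$\varphi^v(y)\ge\varphi^v(x)+c\|y-x\|^2\quad\text{for some }c>0\text{ and all }y\text{ near }x.$$

Otherwise $H$ has a negative eigenvalue, and (U) shows that $x$ is not a local minimizer. We then call $x$ a *saddle*.

**Proposition 3.3.** *There is a null set $\mathcal N\subset\mathbb R^n$ such that, for $v\notin\mathcal N$, each of the functions $\varphi^v$ and $\varphi_j^v$ has at most countably many critical points, and all critical points of $\varphi^v$ are nondegenerate.*

*Proof.* Let $\psi$ and $\psi_j$ be the convex functions associated with $\varphi$ and $\varphi_j$. Let $N_0$ be the set of points $w$ at which one of the following occurs:

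- (8) fails for one of these functions;
- $\psi_j(w)=\psi(w)$ for some $j$, but $w$ is not a density point of $\{\psi_j=\psi\}$.

The set $N_0$ is null. Outside it, $\psi_j(w)=\psi(w)$ implies that the second order expansions of $\psi_j$ and $\psi$ at $w$ coincide.

For each $g\in\{\varphi\}\cup\{\varphi_j:j\in J\}$, with its own $W$, $V$ and $A$, form the image under $V$ of

$$(W\cap N_0)\cup\{w\in W\setminus N_0:\det(I-2\rho A(w))=0\}.$$

By (9), the union $\mathcal N$ of these images is null.

Let $v\notin\mathcal N$. At every $w\in W$ with $V(w)=v$, the map $V$ has the nonsingular derivative $I-2\rho A$ relative to $W$. Thus $V^{-1}(v)$ is discrete, and hence countable. This proves the first assertion.

Now let $x$ be critical for $\varphi^v$, and put $w=v+2\rho x$ and $A=A(w)$. Define

$$T=\operatorname{range}A,\qquad H=(A|_T)^{-1}-2\rho I. \tag{10}$$

The map $H$ is nonsingular because $I-2\rho A$ is. For $r>0$ and all $u,\eta$, the definition of $\psi$ gives

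$$\frac{\varphi^v(x+r\eta)-\varphi^v(x)}{r^2}\;\ge\; u^\top\eta-\rho\|\eta\|^2-\frac{\psi(w+ru)-\psi(w)-ru^\top x}{r^2}. \tag{11}$$

Equality holds if $x+r\eta$ is a maximizer defining $\psi(w+ru)$. The last quotient tends to $\frac12u^\top Au$ as $r\to0$. Since

$$\sup_u\{u^\top\eta-\tfrac12u^\top Au\}-\rho\|\eta\|^2=h(\eta),$$

property (L) follows.

Suppose $\varphi_j(x)=\varphi(x)$. Then $x$ is also critical for $\varphi_j^v$, and $\psi_j(w)=\psi(w)$. Consequently (8) and (11) hold for $\varphi_j$ and $\psi_j$, with the same $A$. Given $\eta=Au\in T$, choose maximizers $x+r_k\eta_k$ defining $\psi_j(w+r_ku)$. The second line of (8) gives $\eta_k\to\eta$, and equality in (11) gives (U). ∎

**Convergence of the whole sequence.** Countability of the critical points already forces convergence.

**Proposition 3.4.** *Let $v\notin\mathcal N$. A SPLOP sequence that does not tend to infinity converges to a critical point $x_*$ of $\varphi^v$. Moreover, $\varphi^v(x_k)\downarrow\varphi^v(x_*)$, and $\varphi_{j_k}(x_*)=\varphi(x_*)$ for all large $k$.*

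*Proof.* There is a bounded subsequence, and $\varphi^v$ is bounded below on bounded sets. By (6), the values $\varphi^v(x_k)$ decrease to a finite limit $\varphi_\infty$, and $\Delta x_k\to0$.

Let $\bar x$ be a cluster point. Choose a subsequence converging to it on which $j_k=j$ is constant. Lower semicontinuity and (5) give

$$\varphi_j^v(\bar x)\le\varphi_\infty\le\varphi_j^v(y)+\tfrac\rho2\|y-\bar x\|^2\quad\text{for all }y. \tag{12}$$

Thus $\bar x$ is critical for $\varphi_j^v$, so there are only countably many cluster points.

Fix one of them, $x_*$. Since $\Delta x_k\to0$, there is a cluster point at every distance from $x_*$ strictly between $0$ and $\limsup\|x_k-x_*\|$. Countability therefore implies $x_k\to x_*$.

Every $j$ belongs to infinitely many $J_k$. Hence the second inequality in (12) holds at $\bar x=x_*$ for every $j$. As $\varphi^v(x_*)\le\varphi_\infty$, it follows that $\varphi^v(x_*)=\varphi_\infty$ and that $x_*$ is critical for $\varphi^v$. Finally, the first inequality in (12) gives $\varphi_j(x_*)=\varphi(x_*)$ for each $j$ that equals $j_k$ infinitely often. ∎

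**Linear convergence.** For such a sequence put

$$r_k=\|x_k-x_*\|,\qquad\alpha_k=\varphi^v(x_k)-\varphi^v(x_*)\ge0.$$

If some $r_k$ vanishes, then by (6) the sequence is constant from that index on. We say that it *terminates*. Otherwise put $\xi_k=(x_k-x_*)/r_k$.

**Lemma 3.5** (Rescaled steps). *Suppose the sequence in Proposition 3.4 does not terminate. Every subsequence has a further subsequence along which*

$$Q_k\to Q,\qquad\xi_k\to\xi,\qquad\Delta x_k/r_k\to d,\qquad\alpha_{k+1}/r_k^2\to\alpha.$$

*The limits satisfy $h(\xi+d)\le\alpha<\infty$, so that $\xi+d\in T$, and*

$$\alpha+\tfrac12d^\top(Q-\gamma I)d\;\le\; h(\zeta)+\tfrac12(\zeta-\xi)^\top(Q+\gamma I)(\zeta-\xi)\quad\text{for all }\zeta\in T. \tag{13}$$

*Proof.* For large $k$, inequality (5) with $y=x_*$ and $j=j_k$ gives

$$\alpha_{k+1}+\tfrac{q-\gamma}2\|\Delta x_k\|^2\le\tfrac\rho2r_k^2. \tag{14}$$

All four sequences are therefore bounded. Pass to a subsequence on which they converge and $j_k=j$ is constant. Property (L) gives $h(\xi+d)\le\alpha$. To obtain (13), insert $y=x_*+r_k\zeta_k$ in (5), with $\zeta_k\to\zeta$ supplied by (U). Then subtract $\varphi^v(x_*)$, divide by $r_k^2$ and pass to the limit. ∎

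**Theorem 3.6** (Linear rate). *Let $v\notin\mathcal N$, and consider a SPLOP sequence that neither tends to infinity nor terminates. There are $C>0$ and $\theta\in(0,1)$ such that, for all large $k$ and all $K\ge1$,*

$$\alpha_{k+1}\le\theta\alpha_k,\qquad r_{k+K}\le C\theta^{K/2}r_k. \tag{15}$$

*If $H\succeq\mu I$ at the limit, with $\mu>0$, then $\limsup\alpha_{k+1}/\alpha_k\le\rho/(\rho+\mu)$.*

*Proof.* Suppose $(\alpha_k-\alpha_{k+1})/r_k^2\to0$ along a subsequence. Apply Lemma 3.5 to it. By (6) we have $d=0$. Hence $\xi\in T$ and

$$h(\xi)\le h(\zeta)+\tfrac\rho2\|\zeta-\xi\|^2\quad\text{for all }\zeta\in T.$$

This implies $H\xi=0$, which is impossible since $\|\xi\|=1$.

Thus $\alpha_k-\alpha_{k+1}\ge cr_k^2$ for some $c>0$ and all large $k$. With (14) we obtain $\alpha_{k+1}\le\theta\alpha_k$ for $\theta=\rho/(\rho+2c)$. Furthermore,

$$cr_{k+K}^2\le\alpha_{k+K}\le\theta^{K-1}\alpha_{k+1}\le\tfrac\rho2\theta^{K-1}r_k^2,$$

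which proves (15).

For the last assertion, apply Lemma 3.5 to a subsequence that realizes the limit superior and on which $\alpha_k/r_k^2\to\alpha'\in[c,\infty]$. If $\alpha'=\infty$, the ratio tends to zero. Otherwise (L) gives $h(\xi)\le\alpha'$, so $\xi\in T$ and $\lambda=2h(\xi)\ge\mu$. Taking $\zeta=\rho\xi/(\rho+\lambda)$ in (13) yields

$$\alpha\le\frac{\rho}{\rho+\lambda}\,h(\xi)\le\frac\rho{\rho+\mu}\,\alpha'.\qquad∎$$

This proves Theorem 1.1(a). On a bounded domain, small eigenvalues of $H$ are unlikely, with a bound that involves neither the number of kinks nor their arrangement.

**Proposition 3.7.** *Let $X$ lie in the ball of radius $R$ about the origin, and let $v$ be uniformly distributed in the ball of radius $\varepsilon$ about the origin. For $\mu>0$, outside an event of probability at most*

$$\frac\mu\rho\Big(1+\frac{2\rho R}{\varepsilon}\Big)^n,$$

*all critical points of $\varphi^v$ are nondegenerate and their maps $H$ have no eigenvalue in $[-\mu,\mu]$.*

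*Proof.* By (7), every eigenvalue $\kappa$ of $A$ lies in $[0,1/\rho]$, so $|1-2\rho\kappa|\le1$. By (10), an eigenvalue $\lambda$ of $H$ corresponds to some $\kappa$ with $1-2\rho\kappa=\kappa\lambda$. Hence $|\lambda|\le\mu$ implies $|\det(I-2\rho A)|\le\mu/\rho$. All relevant points $w=v+2\rho x$ satisfy $\|w\|\le\varepsilon+2\rho R$. The bound now follows from (9) and Proposition 3.3. ∎

## 4. Convergence to Minimizers without Kink Qualification

In this section $x_0\in\operatorname{dom}\varphi$ is fixed, and we make the following assumption.

**(R)** Inequality (3) holds. The $Q_k$ are independent and have a common law $\pi$. This law is absolutely continuous on the space of symmetric matrices, and its support is $\mathcal Q$. The iterates form a SPLOP sequence, and $x_{k+1}$ is a Borel function of $(v,Q_0,\dots,Q_k)$.

A saddle could become the limit in two ways: the sequence could terminate there, or approach it without ever arriving. We exclude these in turn.

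**Termination.** A piecewise linear model can send an open set of data to a single vertex, so $x_k$ need not have a density. Instead we use the fact that a step depends on $v$ only through $v-Q_k\Delta x_k$. The random matrices thereby prevent an iterate from being matched exactly to the tilt.

**Lemma 4.1.** *Assume (R). For almost every $v$, with probability one, any iterate that is critical for $\varphi^v$ is a sharp local minimizer of $\varphi^v$.*

*Proof.* Call a Borel set $N\subset X\times\mathbb R^n$ *thin* if $\{v:(x,v)\in N\}$ is null for every $x$. We prove by induction on $k$ that

$$\text{for every thin }N,\quad(x_k,v)\notin N\ \text{ for almost all }(v,Q_0,\dots,Q_{k-1}). \tag{16}$$

For $k=0$ this holds because $x_0$ is fixed.

For $x\in X$ and $j\in J$, apply Lemma 3.1 to $g=m_j(x;\cdot)$. This is permitted by (1), since $\rho>\gamma$. Denote the resulting function and set by $\Psi_j(x,\cdot)$ and $W_j(x)$. The function $\Psi_j$ is jointly Borel, because restricting its defining maximum to a compact ball gives an upper semicontinuous function. Let $P_j(x,w)$ be the vector of its right partial derivatives with respect to $w$. Then $P_j$ is Borel, and $P_j(x,\cdot)$ is Lipschitz on $W_j(x)$.

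Suppose $y$ minimizes $m_j(x;y)-v^\top y+\frac12(y-x)^\top Q(y-x)$, where $Q\in\mathcal Q$. Expanding the quadratic term about $y$ shows that $y$ is critical for $m_j(x;\cdot)$ with the tilt $v-Q(y-x)$. Hence there is a $w\in W_j(x)$ with

$$y=P_j(x,w),\qquad Q\,\big(P_j(x,w)-x\big)=v-w+2\rho P_j(x,w). \tag{17}$$

Let $N$ be thin, and define

$$E_j(x,v)=\{w:(P_j(x,w),v)\in N\},\qquad N'=\{(x,v):\operatorname{vol}E_j(x,v)>0\text{ for some }j\}.$$

For fixed $x$ and $w$, the set of $v$ with $w\in E_j(x,v)$ is null. By Tonelli's theorem, $N'$ is Borel and thin. The induction hypothesis therefore gives $(x_k,v)\notin N\cup N'$ for almost all $(v,Q_0,\dots,Q_{k-1})$. Fix such data and write $x=x_k$.

If $(x_{k+1},v)\in N$, then $x_{k+1}\ne x$. Also, $x_{k+1}$ solves the subproblem for a single index $j$. So $Q=Q_k$ satisfies (17) for some $j$ and some $w$ in the null set $E_j(x,v)\cap W_j(x)$. The second equation in (17) has the form

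$$Q\,d(w)=b(w),$$

with $d$ and $b$ Lipschitz on $W_j(x)$ and $d(w)\ne0$. Where $d_i(w)\ne0$, it determines the $i$th row and column of $Q$:

$$Q_{li}=\frac{b_l-\sum_{p\ne i}Q_{lp}d_p}{d_i}\quad(l\ne i),\qquad Q_{ii}=\frac{b_i-\sum_{l\ne i}Q_{li}d_l}{d_i}.$$

Thus $Q$ is a locally Lipschitz function of $w$ and of its own remaining $n(n-1)/2$ independent entries. These arguments range over a null subset of $\mathbb R^{n(n+1)/2}$, and the symmetric matrices have the same dimension. Hence the matrices $Q_k$ with $(x_{k+1},v)\in N$ form a null set. Fubini's theorem completes the induction.

Now let $D(x)$ be the set of $v$ for which $x$ is critical for $\varphi^v$. It is convex, and its graph is closed by Lemma 3.1. Consider

$$N=\{(x,v):v\in D(x)\setminus\operatorname{int}D(x)\}.$$

This set is Borel, since $v$ is interior exactly when, for some integer $l\ge1$, all $2n$ points obtained by changing one coordinate of $v$ by $\pm1/l$ lie in $D(x)$. It is thin because the boundary of a convex set is null.

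By (16), for almost every $v$ and with probability one, every critical iterate has $v\in\operatorname{int}D(x_k)$. Using the tilts $v+c(y-x_k)/\|y-x_k\|$ with a small fixed $c>0$, we get

$$\varphi^v(y)-\varphi^v(x_k)\ge c\|y-x_k\|-\tfrac\rho2\|y-x_k\|^2\quad\text{for all }y.$$

So $x_k$ is a sharp local minimizer. ∎

**Asymptotic approach.** Near a saddle, a fixed fraction of the matrices deflects the step along a direction of negative curvature. Condition (3) ensures that the model error cannot cancel this deflection. A long run of such steps is incompatible with the linear rate (15).

**Lemma 4.2.** *Assume (R). Let $v\notin\mathcal N$ and let $x_*$ be a saddle of $\varphi^v$. The event that $x_k\to x_*$ without termination has probability zero.*

*Proof.* Almost surely, some subsequence of $Q_k$ tends to $qI$. On the event in question, (13) applied to that subsequence shows that $h(\zeta)+\frac{q+\gamma}2\|\zeta-\xi\|^2$ is bounded below on $T$. We may therefore assume

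$$H\succeq-(q+\gamma)I,$$

since otherwise the event is null. Choose a unit vector $e\in T$ with $He=-\nu e$, where $0<\nu\le q+\gamma$.

Put $\delta=(\bar q-q)/2$ and $\hat q=q+\delta$. By (3) we have $\gamma\bar q\le\delta^2/250$. As $\bar q\ge2\delta$, this implies

$$\gamma\le\delta/12,\qquad\gamma\rho\le\delta^2/200. \tag{18}$$

*Step 1: favorable steps.* For $\xi\in\mathbb R^n$, the function

$$G_\xi(d)=h(\xi+d)+\tfrac{\hat q}2\|d\|^2$$

is strongly convex on the affine space $T-\xi$, with modulus $\delta-\gamma$. Its minimizer $\hat d(\xi)$ depends linearly on $\xi$. If $\hat d(\xi)=0$, then $\xi\in T$ and $H\xi=0$, so $\xi=0$. Hence $u(\xi)=\hat d(\xi)/\|\hat d(\xi)\|$ is continuous on the unit sphere.

Let $e_k=e$ if $e^\top\xi_k\ge0$, and $e_k=-e$ otherwise. Call step $k$ *favorable* if $x_k=x_*$, or if $B_k=Q_k-\hat qI$ satisfies

$$\|B_k\|\le\tfrac{3\delta}8,\qquad\big\|B_ke_k+\tfrac\delta3u(\xi_k)\big\|\le\tfrac\delta{24}. \tag{19}$$

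There is a symmetric orthogonal matrix $S$ with $Se_k=-u(\xi_k)$, namely a reflection or the identity. Conditions (19) hold for all $Q_k$ within distance $\delta/24$ of $\hat qI+\frac\delta3S\in\mathcal Q$. Since $\pi$ has compact support $\mathcal Q$, all balls of this radius with center in $\mathcal Q$ have probability at least some $p>0$.

Thus each step is favorable with conditional probability at least $p$, given the past. It follows that almost surely, for every $K$, there are infinitely many runs of $K$ consecutive favorable steps. Fix such an outcome, and suppose that $x_k\to x_*$ without termination.

*Step 2: the direction of a favorable step.* Take any subsequence of favorable steps and apply Lemma 3.5. After passing to a further subsequence and possibly reversing $e$, we have $e_k=e$. Then $e^\top\xi\ge0$, and $B=Q-\hat qI$ satisfies the limit of (19). Write $\hat d=\hat d(\xi)$.

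Use $h(\xi+d)\le\alpha$ and take $\zeta=\xi+\hat d$ in (13). This gives

$$\tfrac{\delta-\gamma}2\|d-\hat d\|^2\le G_\xi(d)-G_\xi(\hat d)\le\tfrac{\|B\|+\gamma}2\big(\|d\|^2+\|\hat d\|^2\big).$$

By (18) and (19), $\|B\|+\gamma\le\frac12(\delta-\gamma)$. Therefore

$$d^\top\hat d\ge\tfrac14\big(\|d\|^2+\|\hat d\|^2\big).$$

In particular $d\ne0$ and $u(\xi)^\top d\ge\frac12\|d\|$. With (19) we obtain

$$e^\top Bd\le-\tfrac\delta6\|d\|+\tfrac\delta{24}\|d\|=-\tfrac\delta8\|d\|. \tag{20}$$

*Step 3: the deflection.* Next take $\zeta=\xi+d+\tau e$ in (13), with $\tau>0$. Dropping the term $-\nu\tau^2/2$, we find

$$0\le-\nu\tau\,e^\top(\xi+d)+\gamma\|d\|^2+\tau\,e^\top(Q+\gamma I)d+\tfrac\rho2\tau^2.$$

Choose $\tau=\delta\|d\|/(10\rho)$. Then $e^\top\xi\ge0$, (20) and (18) yield

$$(\hat q+\gamma-\nu)\,e^\top d\;\ge\;\Big(\frac\delta8-\frac{10\gamma\rho}\delta-\frac\delta{20}\Big)\|d\|\;\ge\;\frac\delta{40}\|d\|>0.$$

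Since $\hat q+\gamma-\nu\ge\delta>0$, we conclude that $e^\top d>0$.

*Step 4: the contradiction.* The subsequence in Step 2 was arbitrary. Hence there is a $c>0$ such that $e_k^\top\Delta x_k\ge cr_k$ for all sufficiently late favorable steps. For these steps,

$$|e^\top(x_{k+1}-x_*)|\ge|e^\top(x_k-x_*)|+cr_k.$$

If $k$ is large and the steps $k,\dots,k+K-1$ are all favorable, it follows that $r_{k+K}\ge cr_k$. For $K$ with $C\theta^{K/2}<c$, this contradicts (15). ∎

**Theorem 4.3** (Convergence to minimizers). *Assume (R). For almost every $v$, with probability one, the SPLOP sequence either tends to infinity or converges R-linearly to a local minimizer of $\varphi^v$ with quadratic growth.*

*Proof.* Let $v$ lie outside $\mathcal N$ and outside the null set of Lemma 4.1. By Section 3, a sequence that does not tend to infinity converges R-linearly to a nondegenerate critical point. Lemma 4.1 almost surely excludes termination at a saddle. There are only countably many saddles, so Lemma 4.2 almost surely excludes convergence to any of them without termination. At every other critical point $H\succ0$, which gives quadratic growth. ∎

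This proves Theorem 1.1(b). On a compact set, divergence to infinity is impossible, and Section 2 gives the following consequence.

**Corollary 4.4** (Abs-normal objectives). *Let $\varphi$ be given by (4) on a compact convex polyhedron $X$, where $F$ and $f$ have locally Lipschitz derivatives on $\mathbb R^{n+s}$. Use either the piecewise linear model or the version with two convex quadratic programs per iteration. Assume (R), with $q>\gamma$ for the constant $\gamma$ of the chosen models. Then for every $x_0\in X$ and almost every $v$, the iterates almost surely converge R-linearly to a local minimizer of $\varphi^v$ on $X$ with quadratic growth.*

If the limit is sharp, then $r_{k+1}=O(\alpha_{k+1})=O(r_k^2)$ by (14). The quadratic convergence found in [10] is thus preserved.

## 5. Examples

The first example shows that tilting does not reduce our setting to the earlier ones.

*Example 5.1* (Tilts do not restore structure). The chained CB3 I function has a sharp minimizer at which LIKQ fails for $n>2$ [10, Example 2.9]. This point remains a sharp minimizer under all small tilts, and LIKQ still fails there.

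Active manifolds need not appear either. Let $C\subset[0,1]$ be a Cantor set of positive measure. Let $g\in C^\infty(\mathbb R)$ vanish on $C$ and have a simple zero in each bounded gap of $C$. Such a $g$ is a sum of sufficiently small smooth functions supported in the gaps. Put

$$\varphi(x)=x^2+|g(x)|.$$

For every $v\in2C$, the minimizer of $\varphi^v$ is $x_*=v/2$. It is not sharp because $g'(x_*)=0$, and kinks of $\varphi$ accumulate at it. So neither $\{x_*\}$ nor an interval around $x_*$ is an active manifold.

*Example 5.2* (The tilt is needed). Let $\varphi(x)=x^3$ on $X=[-1,1]$, with the tangent model and $\gamma=6$. For $v=0$ and $x_0\in(0,1]$ we have $x_{k+1}=x_k-3x_k^2/Q_k$. For every choice of $Q_k\in\mathcal Q$, the iterates converge sublinearly to $0$, which is not a local minimizer.

Finally, varying a scalar proximal coefficient within the given interval cannot replace the random matrices, whether this is done randomly or by any other rule.

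**Proposition 5.3** (The matrices are needed). *Let $q=1$ and $\bar q=1.05$. There is an objective (4) in three variables, with $C^\infty$ data, for which LIKQ holds everywhere, the piecewise linear model satisfies (3), and the following is true. For all $(x_0,v)$ in a nonempty open set and all sequences $Q_k=q_kI$ with $q_k\in[q,\bar q]$, SPLOP converges to a point that is not a local minimizer of $\varphi^v$.*

*Proof.* Write $x=(t,y)\in X=[-1,11]\times[-2,2]^2$, and let $I_i=[i-\frac14,i+\frac14]$. Given $\varepsilon\in(0,\frac12)$, put $K=8/\varepsilon$. Choose smooth functions $\beta_1\ge0$, $\beta_2\ge0$ and $g>0$ such that

- $\beta_1=1$ on $I_0\cup I_2$, and $\beta_1=0$ on $I_1\cup[\frac{11}4,\infty)$;
- $\beta_2=0$ on $(-\infty,\frac94]$, and $\beta_2=1$ on $[\frac{11}4,\infty)$;
- $g=1$ on $I_0$, and $g(t)=\exp(K(t-2))$ on $I_2$.

The functions $\beta_1,\beta_2$ are chosen independently of $\varepsilon$. Define

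$$\varphi(t,y)=|t-10|+\varepsilon'\beta_1(t)\,\|g(t)y\|_1+\tfrac\varepsilon4\beta_2(t)\,(\|y\|^2-1)^2.$$

The switching variables are $t-10$ and the two components of $g(t)y$. Their gradients are linearly independent everywhere. The first summand is modeled exactly. Choosing first $\varepsilon$ and then $\varepsilon'>0$ small therefore makes $\gamma$ small enough for (3).

Let $v=(v_t,v_y)$ with $v_y\ne0$. Below, $o(1)$ refers to $(x_0,v)\to0$ and is uniform in the $q_k$. All subproblems are strongly convex. The first three steps will increase $t$ by $1/q_k+o(1)$, so that $t_i\in I_i$ for $i=0,1,2$ and $t_3>\frac{11}4$.

In the first step the subproblem separates. It gives $t_1-t_0=(1+v_t)/q_0$, and $y_1=0$ because $\|v_y+q_0y_0\|_\infty\le\varepsilon'$. In the second step $\beta_1$ and $\beta_2$ vanish, so $t_2-t_1=(1+v_t)/q_1$ and $y_2=v_y/q_1$.

In the third step, with $\tau=t-t_2$, the middle summand has the model

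$$\varepsilon'g(t_2)\,\|y+K\tau y_2\|_1.$$

The minimizer of the subproblem on the line $y=-K\tau y_2$ has $\tau=1/q_2+o(1)$. Its multiplier is $v_y-q_2(y-y_2)=o(1)$, which is smaller than $\varepsilon'g(t_2)$ in the maximum norm. Hence this point solves the full subproblem. Consequently

$$y_3=-s_3\,v_y/\|v_y\|\quad\text{with}\quad\tfrac K2\|v_y\|\le s_3\le2K\|v_y\|.$$

From now on the variables separate, and $t_k$ increases to $10$ in finitely many steps. We have $y_k=-s_kv_y/\|v_y\|$ with

$$s_{k+1}=s_k+\big(\varepsilon s_k(1-s_k^2)-\|v_y\|\big)/q_k.$$

For small $v_y$, the equation $\varepsilon s(1-s^2)=\|v_y\|$ has two roots $s_-<s_+$ in $(0,1)$. Since $\varepsilon s_3\ge4\|v_y\|$ and $s_3=o(1)$, we have $s_-<s_3<s_+$. Each update map is increasing on $[0,1]$, fixes both roots, and moves the points between them to the right. As $q_k\le\bar q$, it follows that $s_k\uparrow s_+$.

On the circle $t=10$, $\|y\|=s_+$, the function $\varphi$ is constant, and the limit point is the unique maximizer of $-v_y^\top y$. It is therefore not a local minimizer of $\varphi^v$. ∎

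## 6. Summary and Outlook

For almost every tilt, the second order accuracy (1) suffices for linear convergence of all bounded SPLOP sequences with $q>\gamma$. Under the randomization (R), their limits are almost surely local minimizers with quadratic growth. The objective only needs to be lower semicontinuous and bounded below. In particular, kinks may be duplicated, tangent to each other, or accumulate on Cantor sets. For abs-normal objectives on compact polyhedra, the same conclusions hold with convex subproblems.

These results concern the tilted objective, which Example 5.2 shows to be unavoidable. They are also asymptotic. We give no bound on the number of iterations before the linear rate sets in, and the version with convex subproblems may wait $2^s$ iterations for a useful signature. Some combinatorial cost must be expected, since testing first order minimality is co-NP-complete [17].

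We have not optimized the constant in (3). It remains open whether, for the piecewise linearization of $C^2$ data, an arbitrarily narrow matrix interval suffices for every $q>\gamma$. It would also be useful to combine the random metrics with Hessian approximations, so as to obtain superlinear convergence while still excluding saddles.
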